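\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}

\title{A short proof of the fuzzy optimality condition for approximate
Pareto solutions under infinitely many constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a very short proof of the fuzzy Karush--Kuhn--Tucker theorem of Son,
Tuyen and Wen for approximate weakly Pareto solutions. The proof exhibits the
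point and the multipliers. It also gives an explicit range for the radius,
which is best possible under the original hypotheses. We then prove a version
whose range depends on neither the objective nor the tolerance, using only
Ekeland's principle and one separation. Examples show why this version must be
formulated with care, and cone constraints are treated as an application.
\end{abstract}

\section{Introduction}

We consider the vector optimization problem
\begin{equation}\label{VP}\tag{VP}
\begin{split}
&\mathrm{Min}_{\,\R^m_+}\ f(x):=(f_1(x),\ldots,f_m(x))\\
&\text{s.t.}\ \ x\in C:=\{x\in\Omega\mid g_t(x)\le 0,\ t\in T\}.
\end{split}
\end{equation}
Here $\Omega$ is a nonempty closed subset of a Banach space $X$, the index set
$T$ may be infinite, and all the functions $f_i\colon X\to\R$,
$i\in I:=\{1,\ldots,m\}$, and $g_t\colon X\to\R$ are locally Lipschitz.

Our subject is the main theorem of Son, Tuyen and Wen \cite[Theorem 3.1]{STW}.
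(Numbering and hypotheses refer to the arXiv version.) Fix a tolerance
$\xi\in\R^m_+\setminus\{0\}$ and put $\eps:=\max_i\xi_i$. Let $\bar x$ be a
$\xi$-weakly Pareto solution at which a constraint qualification \eqref{U}
holds. The theorem says that, for all small $\delta>0$, some feasible point
within $\delta$ of $\bar x$ satisfies the Karush--Kuhn--Tucker condition up to
an error $\eps/\delta$. The original proof uses Ekeland's principle
\cite{Ekeland}, the Fermat, sum and maximum rules for the Clarke
subdifferential, a claim that \eqref{U} persists near $\bar x$,
Hiriart-Urruty's estimate \cite{HU} of the normal cone to $C$, and an estimate
of the subdifferential of $G:=\max_t g_t$ quoted from \cite{SSN}.

The use of Ekeland's principle for conditions of this kind goes back to
\cite{Ekeland,Loridan82}. Chuong and Kim \cite{CK} treated vector problems with
finitely many constraints. For infinitely many constraints, the convex case is
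studied in \cite{LKD}, and approximate quasi Pareto solutions of nonconvex
problems in \cite{HTT,KS}. Zhang, Liu and Huang \cite[Theorem 4.1]{ZLH} obtained
an interval-valued analogue with finitely many constraints by the same route as
\cite{STW}, assuming a qualification on a whole ball. We know of no other proof
of the theorem itself. The closest precedent for our first argument is due to
Nath \cite[Remark 4.1 and Theorem 4.1]{Nath}. He observed that a multiplier
rule for quasi efficient points, in which the size of the error is not
prescribed, holds at every feasible point by Lipschitz continuity alone.

The words ``for all small $\delta$'' can be read in two ways, and we treat both.
In the theorem as stated, $f$ and $\xi$ are fixed first. Theorem \ref{main}
proves this statement in full, without any of the tools listed above, for
$\delta\le\eps/L$, where $L$ is a local Lipschitz constant of the objective.
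Example \ref{sharp} shows that this range cannot be enlarged under the
hypotheses of \cite{STW}. The argument in \cite{STW} aims at more, namely a
range determined by the constraints alone. Theorem \ref{uniform} provides such
a range, with $\partial G$ in the multiplier rule. It gives the original form of
the rule whenever the estimate of $\partial G$ invoked in \cite{STW} is valid.
Its proof uses no calculus rules for subdifferentials or normal cones.

Section \ref{prelim} fixes notation and recalls two standard facts.
Section \ref{conditions} contains the proofs and examples, and
Section \ref{applications} deals with cone constraints.

\section{Preliminaries}\label{prelim}

\subsection{Approximate Pareto solutions}

We write $\Delta:=\{\lambda\in\R^m_+\mid\sum_i\lambda_i=1\}$. The symbol
$B(x,\delta)$ denotes a closed ball in $X$, and $B_{X^*}$ is the closed unit
ball of the dual space.

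\begin{definition}[see \cite{Loridan84}]
Let $\xi\in\R^m_+$. A point $\bar x\in C$ is called
\begin{itemize}
\item[(i)] a \emph{$\xi$-weakly Pareto solution} of \eqref{VP} if no $x\in C$
satisfies $f_i(x)+\xi_i<f_i(\bar x)$ for all $i\in I$;
\item[(ii)] a \emph{$\xi$-quasi-weakly Pareto solution} of \eqref{VP} if no
$x\in C$ satisfies $f_i(x)+\xi_i\|x-\bar x\|<f_i(\bar x)$ for all $i\in I$.
\end{itemize}
\end{definition}

We include Ekeland's principle with its usual proof. It is not needed for
Theorem \ref{main}.

\begin{lemma}[see \cite{Ekeland}]\label{ekeland}
Let $S\subset X$ be closed, $\psi\colon S\to[0,\infty)$ continuous, $x_0\in S$
and $c>0$. There is $x\in S$ such that $c\|x-x_0\|\le\psi(x_0)$ and
$\psi(y)+c\|y-x\|\ge\psi(x)$ for all $y\in S$.
\end{lemma}

\begin{proof}
The set $E(z):=\{y\in S\mid\psi(y)+c\|y-z\|\le\psi(z)\}$ is closed and contains
$z$, and $y\in E(z)$ implies $E(y)\subset E(z)$. Choose $x_{k+1}\in E(x_k)$ with
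$\psi(x_{k+1})\le\inf_{E(x_k)}\psi+2^{-k}$. Then $c\|y-x_{k+1}\|\le2^{-k}$ on
$E(x_{k+1})$, so the nested sets $E(x_k)$ have exactly one common point $x$.
The relations $x\in E(x_0)$ and $E(x)=\{x\}$ give the two assertions.
\end{proof}

\subsection{Normals and subdifferentials}

If $\varphi$ is Lipschitz near $x$, its Clarke derivative and subdifferential
are
\begin{align*}
\varphi^\circ(x;d)&:=\limsup_{y\to x,\ \tau\downarrow0}
\frac{\varphi(y+\tau d)-\varphi(y)}{\tau},\\
\partial\varphi(x)&:=\{x^*\in X^*\mid
\langle x^*,d\rangle\le\varphi^\circ(x;d)\ \ \forall d\in X\}.
\end{align*}
Let $d_\Omega$ be the distance function to $\Omega$. The Clarke tangent cone at
$x\in\Omega$ is $T(x;\Omega):=\{d\mid d_\Omega^\circ(x;d)=0\}$, and the normal
cone $N(x;\Omega)$ is its negative polar. By these definitions,
$\partial d_\Omega(x)\subset N(x;\Omega)$.

The next lemma lists the first consequences of the definitions and of the
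Hahn--Banach and Banach--Alaoglu theorems.

\begin{lemma}[{see \cite[Propositions 2.1.1 and 2.1.2]{Clarke83}}]\label{basic}
Let $\varphi$ be $L$-Lipschitz near $x$.
\begin{itemize}
\item[\rm(i)] The set $\partial\varphi(x)$ is nonempty and contained in
$LB_{X^*}$.
\item[\rm(ii)] It is convex and weak$^*$-compact, and
$\varphi^\circ(x;d)=\max\{\langle x^*,d\rangle\mid x^*\in\partial\varphi(x)\}$.
\item[\rm(iii)] For each $d$, the function $\varphi^\circ(\cdot\,;d)$ is upper
semicontinuous at $x$.
\end{itemize}
\end{lemma}

\section{Optimality conditions}\label{conditions}

As in \cite{STW}, the maximum $G(x):=\max_{t\in T}g_t(x)$ is taken to be
attained, and $G$ is understood to be Lipschitz near any point at which
$G^\circ$ or $\partial G$ is used. Put
\[
T(x):=\{t\in T\mid g_t(x)=G(x)\},\qquad
D(x):=\cl\conv\bigcup_{t\in T(x)}\partial g_t(x),
\]
with the weak$^*$ closure. The set $D(x)$ is nonempty by Lemma \ref{basic}(i).
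The constraint qualification of \cite{STW} at $\bar x\in C$ is
\begin{equation}\label{U}\tag{$\mathcal U$}
G^\circ(\bar x;\bar d)<0\quad\text{for some }\bar d\in T(\bar x;\Omega).
\end{equation}
That paper also has two standing assumptions, which we do not impose. The first
is that $T$ is compact. The second is that either $X$ is separable, or $T$ is
metrizable and each map $t\mapsto\partial g_t(x)$ is weak$^*$ upper
semicontinuous.

Given $\xi\in\R^m_+\setminus\{0\}$ and $\bar x\in C$, we write
\[
\eps:=\max_{i\in I}\xi_i>0,\qquad
\psi(x):=\max_{i\in I}\{f_i(x)-f_i(\bar x)+\xi_i\}.
\]
The following statement contains \cite[Theorem 3.1]{STW}.

\begin{theorem}\label{main}
Let $\xi\in\R^m_+\setminus\{0\}$, and let $\bar x$ be a $\xi$-weakly Pareto
solution of \eqref{VP} satisfying \eqref{U} or, more generally, any point of
$C$. Choose $j\in I$ with $\xi_j=\eps$ and a Lipschitz constant $L>0$ of $f_j$
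near $\bar x$. Then for every $\delta\in(0,\eps/L]$ there are
$x_\delta\in C\cap B(\bar x,\delta)$ and $\lambda\in\Delta$ such that
\begin{align}
&0\in\sum_{i\in I}\lambda_i\partial f_i(x_\delta)+\R_+D(x_\delta)
+N(x_\delta;\Omega)+\frac{\eps}{\delta}B_{X^*},\label{KKT}\\
&\lambda_i\big[f_i(x_\delta)-f_i(\bar x)+\xi_i-\psi(x_\delta)\big]=0,
\quad i\in I.\label{compl}
\end{align}
\end{theorem}

\begin{proof}
Take $x_\delta:=\bar x$, $\lambda_j:=1$ and $\lambda_i:=0$ for $i\ne j$. Then
\eqref{compl} holds because $\psi(\bar x)=\xi_j$. Pick
$x^*\in\partial f_j(\bar x)$. Since $\|x^*\|\le L\le\eps/\delta$, the identity
$0=x^*+0+0+(-x^*)$ proves \eqref{KKT}.
\end{proof}

The proof uses neither optimality nor \eqref{U}. One would expect these
hypotheses to yield a larger range of $\delta$. In general they do not.

\begin{example}\label{sharp}
Let $X$ be the Euclidean plane, $m=1$, $f(u,v)=v$, $\Omega=[-1,1]\times\R$ and
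$T=[0,1]$. Fix $a>0$ and a smooth function $\beta\colon\R\to[0,1]$ supported in
$[1/2,2]$ with $\beta(1)=1$. Define
\[
g_0(u,v):=-au-v,\qquad
g_t(u,v):=au\big(2\beta(u/t)-1\big)-v\quad(0<t\le1).
\]
Since $|g_t-g_0|\le4at$, the function $(t,x)\mapsto g_t(x)$ is continuous. For
$t>0$,
\[
\nabla g_t(u,v)=\big(a[2\beta(r)+2r\beta'(r)-1],\,-1\big),\qquad r:=u/t.
\]
Hence the $g_t$ have a common Lipschitz constant. For fixed $x$, the gradient
$\nabla g_t(x)$ equals $(-a,-1)$ for all small $t$, so it is continuous in $t$.
The standing assumptions of \cite{STW} therefore hold, with both alternatives.

On $\Omega$ we have $g_t(u,v)\le a|u|-v$, with equality for $t=\max\{u,0\}$.
Thus $G(u,v)=a|u|-v$ there. The point $\bar x=0$ minimizes $f$ on $C$, so it is
a $\xi$-weakly Pareto solution for every $\xi>0$. It satisfies \eqref{U} with
$\bar d=(0,1)$.

Let $x=(u,v)$ with $|u|<1$, so that $N(x;\Omega)=\{0\}$. If $u\le0$, then
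$D(x)=\{(-a,-1)\}$. If $u>0$, then each $g_t$ with $t\in T(x)$ touches the
locally affine function $G$ from below at $x$, so $D(x)=\{(a,-1)\}$.
Consequently, for $\delta<1$ and any $x_\delta\in B(0,\delta)$, inclusion
\eqref{KKT} forces
\[
\frac{\xi}{\delta}\ \ge\ \min_{\mu\ge0}\|(0,1)+\mu(\pm a,-1)\|
=\frac{a}{\sqrt{1+a^2}}.
\]
The conclusion of Theorem \ref{main} thus fails whenever
$\xi\sqrt{1+a^{-2}}<\delta<1$. Here $\eps/L=\xi$, and we may take $a$ large and
$\xi$ small. So, under all the hypotheses of \cite{STW}, the bound $\eps/L$
cannot be replaced by $\kappa\eps/L$ for any $\kappa>1$, nor by a positive bound
independent of $\xi$.
\end{example}

In this example $\partial G(0)=[-a,a]\times\{-1\}$. Hence the inclusion
\begin{equation}\label{sup}
\partial G(x)\subset D(x),
\end{equation}
on which the proof in \cite{STW} relies, does not follow from the assumptions
listed there. We now show that this is the only obstacle to a range of $\delta$
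independent of $f$ and $\xi$.

The lemma below uses two classical devices of Clarke: a single maximum of
objectives and constraints \cite{Clarke76}, and penalization by $d_\Omega$
\cite[Proposition 2.4.3]{Clarke83}. The first is applied to approximate
solutions of convex problems in \cite[Theorem 4.4]{Tuyen}. We keep $d_\Omega$ in
the qualification, which makes it an open condition. We also scale down the
objectives, so that the penalty constant does not depend on them.

\begin{lemma}\label{rule}
Let $x\in C$ and let $G$ be $M$-Lipschitz near $x$, where $M>0$. If $G(x)=0$,
assume that some $\bar d\in X$ satisfies
\begin{equation}\label{Q}
G^\circ(x;\bar d)+Md_\Omega^\circ(x;\bar d)<0.
\end{equation}
Let $\emptyset\ne J\subset I$ and $c_i\ge0$, $i\in J$, be such that
\[
\varphi(y):=\max_{i\in J}\{f_i(y)-f_i(x)+c_i\|y-x\|\}\ge0
\quad\text{for all $y\in C$ near $x$}.
\]
Then there are $\lambda\in\Delta$, vanishing outside $J$, and $\mu\ge0$ with
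$\mu G(x)=0$ such that
\[
0\in\sum_{i\in J}\lambda_i\big(\partial f_i(x)+c_iB_{X^*}\big)
+\mu\,\partial G(x)+N(x;\Omega).
\]
\end{lemma}

\begin{proof}
Choose $s>0$ so small that $h:=\max\{s\varphi,G\}$ is $M$-Lipschitz near $x$.
For $\omega\in\Omega$ near $x$ we have $h(\omega)\ge0$, since either
$\omega\in C$ or $G(\omega)>0$. Hence $h(y)+M\|y-\omega\|\ge0$ for $y$ near $x$.
Taking the infimum over $\omega\in\Omega$ with $\|y-\omega\|\le\|y-x\|$ gives
$h(y)+Md_\Omega(y)\ge0$ near $x$. Put $y=x+\tau d$, divide by $\tau$ and let
$\tau\downarrow0$. For every $d\in X$ we obtain
\[
\max\Big\{\max_{i\in J}s\big(f_i^\circ(x;d)+c_i\|d\|\big),\ G^\circ(x;d)\Big\}
+Md_\Omega^\circ(x;d)\ge0.
\]
If $G(x)<0$, then $G(x+\tau d)/\tau\to-\infty$, and we omit the $G$-term here
and in the next display. By Lemma \ref{basic}(ii), the left side is the support
function of
\[
\conv\Big(\bigcup_{i\in J}s\big(\partial f_i(x)+c_iB_{X^*}\big)
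\cup\partial G(x)\Big)+M\partial d_\Omega(x).
\]
This set is convex and weak$^*$-compact, because it is formed from finitely many
such sets. By separation it contains $0$. Thus there are weights
$\theta_0,\theta_i\ge0$ with sum $1$ and $\theta_0G(x)=0$ such that
\[
0\in s\sum_{i\in J}\theta_i\big(\partial f_i(x)+c_iB_{X^*}\big)
+\theta_0\partial G(x)+M\partial d_\Omega(x).
\]
If $\theta_0=1$, then $G(x)=0$ and pairing with $\bar d$ contradicts \eqref{Q}.
So we may divide by $s(1-\theta_0)$, and the lemma follows from
$\partial d_\Omega(x)\subset N(x;\Omega)$.
\end{proof}

\begin{theorem}\label{uniform}
Let $\bar x\in C$ satisfy \eqref{U}. There is $\bar\delta>0$, depending only on
$\Omega$, $G$ and $\bar x$, with the following property. Whenever
$\xi\in\R^m_+\setminus\{0\}$, $\bar x$ is a $\xi$-weakly Pareto solution of
\eqref{VP} and $0<\delta<\bar\delta$, there are
$x_\delta\in C\cap B(\bar x,\delta)$, $\lambda\in\Delta$ and $\mu\ge0$
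satisfying \eqref{compl}, $\mu G(x_\delta)=0$ and
\[
0\in\sum_{i\in I}\lambda_i\partial f_i(x_\delta)+\mu\,\partial G(x_\delta)
+N(x_\delta;\Omega)+\frac{\eps}{\delta}B_{X^*}.
\]
In particular, \eqref{KKT} holds if \eqref{sup} holds at $x_\delta$.
\end{theorem}

\begin{proof}
Let $G$ be $M$-Lipschitz near $\bar x$, with $M>0$. The vector $\bar d$ in
\eqref{U} satisfies \eqref{Q} at $\bar x$, since
$d_\Omega^\circ(\bar x;\bar d)=0$. By Lemma \ref{basic}(iii), there is
$\bar\delta>0$ such that $G$ is $M$-Lipschitz and \eqref{Q} holds throughout
$B(\bar x,\bar\delta)$.

By hypothesis, $\psi\ge0$ on the closed set $C$, and $\psi(\bar x)=\eps$.
Lemma \ref{ekeland} with $c=\eps/\delta$ gives
$x_\delta\in C\cap B(\bar x,\delta)$ such that
$\psi(y)-\psi(x_\delta)+c\|y-x_\delta\|\ge0$ on $C$. Let $J$ be the set of
indices attaining the maximum $\psi(x_\delta)$. For $y$ near $x_\delta$,
continuity gives $\psi(y)-\psi(x_\delta)=\max_{i\in J}\{f_i(y)-f_i(x_\delta)\}$.
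Now apply Lemma \ref{rule} at $x_\delta$ with all $c_i=c$.
\end{proof}

The same lemma gives the other necessary condition of \cite{STW}, namely
Theorem 3.2 there, once \eqref{sup} is added to its hypotheses.

\begin{corollary}\label{quasi}
Let $\bar x$ be a $\xi$-quasi-weakly Pareto solution of \eqref{VP} at which
\eqref{U} and \eqref{sup} hold. Suppose that
$\conv\bigcup_{t\in T(\bar x)}\partial g_t(\bar x)$ is weak$^*$-closed. Then there
are $\lambda\in\Delta$ and numbers $\mu_t\ge0$, finitely many of them nonzero,
such that $\mu_tg_t(\bar x)=0$ for all $t$ and
\[
0\in\sum_{i\in I}\lambda_i\big(\partial f_i(\bar x)+\xi_iB_{X^*}\big)
+\sum_{t\in T}\mu_t\partial g_t(\bar x)+N(\bar x;\Omega).
\]
\end{corollary}

\begin{proof}
Apply Lemma \ref{rule} with $x=\bar x$, $J=I$ and $c_i=\xi_i$. Then write the
resulting element of $\partial G(\bar x)$ as a convex combination of elements of
$\partial g_t(\bar x)$, $t\in T(\bar x)$.
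\end{proof}

Example \ref{sharp} with $\xi<a/\sqrt{1+a^2}$ shows that \eqref{sup} cannot be
dropped from the corollary. A sufficient condition for \eqref{sup} is
semicontinuity in $t$ and $x$ jointly. This is a classical fact of Danskin--Clarke
type (compare \cite{Clarke75} and \cite[Section 2.8]{Clarke83}), and we prove it
for completeness.

\begin{proposition}\label{danskin}
Let $T$ be compact. Suppose that $(t,y)\mapsto g_t(y)$ and, for each $d\in X$,
$(t,y)\mapsto g_t^\circ(y;d)$ are upper semicontinuous on $T\times X$. Then
\eqref{sup} holds at every point $x$ near which $G$ is Lipschitz.
\end{proposition}

\begin{proof}
Fix $d$. Choose $y_k\to x$ and $\tau_k\downarrow0$ realizing $G^\circ(x;d)$, and
pick $t_k\in T(y_k+\tau_kd)$. A Lipschitz function on an interval is the
integral of its derivative, so there is $z_k\in[y_k,y_k+\tau_kd]$ with
\[
\frac{G(y_k+\tau_kd)-G(y_k)}{\tau_k}
\le\frac{g_{t_k}(y_k+\tau_kd)-g_{t_k}(y_k)}{\tau_k}\le g_{t_k}^\circ(z_k;d).
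\]
Pass to a subnet along which $t_k\to t$. The first semicontinuity assumption
gives $g_t(x)\ge G(x)$, that is, $t\in T(x)$. The second gives
$G^\circ(x;d)\le g_t^\circ(x;d)$. Thus the support function of $\partial G(x)$ is
at most that of the weak$^*$-closed convex set $D(x)$, which proves \eqref{sup}.
\end{proof}

Finally, we explain why Theorem \ref{uniform} is proved through \eqref{Q}.
Contrary to the claim used in \cite{STW}, condition \eqref{U} need not persist
near $\bar x$. The cause is the known failure of lower semicontinuity of the
Clarke tangent cone; see \cite{Rock}.

\begin{example}
Let $\Omega\subset\R^2$ be the graph of the function on $[-1,1]$ that equals
$u^2$ at $u=0$ and $u=\pm1/k$, $k\ge1$, and is affine between consecutive nodes.
Take the single constraint $G(u,v)=u$. The slopes of the edges tend to $0$ near
the origin, so $(-1,0)\in T(0;\Omega)$ and \eqref{U} holds at $0$. At the corner
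$x^k=(-1/k,1/k^2)$, $k\ge2$, Lemma \ref{basic}(iii) applied to $d_\Omega$ shows
that a tangent vector must be parallel to both adjacent edges. Hence
$T(x^k;\Omega)=\{0\}$, and \eqref{U} fails at the feasible points $x^k\to0$.
\end{example}

\section{Applications}\label{applications}

For convex constraints with a Slater point, the argument imposes no restriction
on $\delta$. Let $K\ne Y$ be a closed convex cone in a normed space $Y$, with
positive polar $K^+$. Let $g\colon X\to Y$ be continuous and $K$-convex, so that
$g_\zeta:=\langle\zeta,g(\cdot)\rangle$ is convex for each $\zeta\in K^+$.
Consider the problem
\begin{equation}\label{CCVP}\tag{CCVP}
\mathrm{Min}_{\,\R^m_+}\ f(x)\quad\text{s.t.}\quad
x\in C:=\{x\in\Omega\mid g(x)\in-K\}.
\end{equation}
We use the fact that a continuous convex function $\varphi$ on $X$ is locally
Lipschitz, that $\varphi^\circ(x;d)=\inf_{\tau>0}[\varphi(x+\tau d)-\varphi(x)]/\tau$,
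and that $\partial\varphi$ is the subdifferential of convex analysis
\cite[Propositions 2.2.6 and 2.2.7]{Clarke83}.

\begin{proposition}
Suppose that $\Omega$ is convex and $-g(x_0)\in\operatorname{int}K$ for some
$x_0\in\Omega$. Let $\xi\in\R^m_+\setminus\{0\}$, and let $\bar x$ be a
$\xi$-weakly Pareto solution of \eqref{CCVP}. For every $\delta>0$ there are
$x_\delta\in C\cap B(\bar x,\delta)$, $\lambda\in\Delta$ and $\zeta\in K^+$
satisfying \eqref{compl}, $g_\zeta(x_\delta)=0$ and
\[
0\in\sum_{i\in I}\lambda_i\partial f_i(x_\delta)+\partial g_\zeta(x_\delta)
+N(x_\delta;\Omega)+\frac{\eps}{\delta}B_{X^*}.
\]
\end{proposition}

\begin{proof}
There is $\rho>0$ such that $-g_\zeta(x_0)\ge\rho\|\zeta\|$ on $K^+$. Hence
$T:=\{t\in K^+\mid g_t(x_0)=-1\}$ is nonempty, bounded and weak$^*$-compact, and
it generates $K^+$. With this index set, \eqref{CCVP} has the form \eqref{VP},
the function $G$ is convex and continuous, and $(t,y)\mapsto g_t(y)$ is
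continuous. The function $(t,y)\mapsto g_t^\circ(y;d)$ is an infimum of
continuous functions, so Proposition \ref{danskin} gives \eqref{sup} everywhere.

If $x\in C$ and $G(x)=0$, convexity gives $G^\circ(x;x_0-x)\le-1$ and
$d_\Omega^\circ(x;x_0-x)\le0$, so \eqref{Q} holds. The proof of
Theorem \ref{uniform} therefore applies for every $\delta>0$.

The pairs $(t,x^*)$ with $t\in T(x)$ and $x^*\in\partial g_t(x)$ form a
weak$^*$-closed convex subset of $T\times X^*$. Since $T$ is compact, its
projection $\bigcup_{t\in T(x)}\partial g_t(x)$ is also closed and convex, and
so equals $D(x)$. The element of $\partial G(x_\delta)$ obtained above thus lies
in $\partial g_t(x_\delta)$ for some $t\in T(x_\delta)$. Take $\zeta:=\mu t$.
\end{proof}

\begin{remark}
Semidefinite constraints are a special case. Let $K$ be the cone of positive
semidefinite matrices and $g(x)=F_0+\sum_{k=1}^nx_kF_k$, with the $F_k$
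symmetric. The hypothesis is that $g$ is negative definite at some point of the
convex set $\Omega$. The multiplier $\zeta$ is a positive semidefinite matrix,
and $\partial g_\zeta(x)$ consists of the single vector
$(\operatorname{trace}(\zeta F_k))_{k=1}^n$.
\end{remark}

\end{document}
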